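# On the weak convergence of the rearranged error of the kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the kernel estimator, with bandwidth $h$, of a density $f$ on $\mathbb R^d$, and let $f_n=\mathbb E\hat f_n$. At rates slower than $\sqrt n$, the process $\hat f_n-f_n$ is known to have no nondegenerate weak limit in $L^p$ or in the uniform topology, under mild conditions. We show that nondegenerate limits appear in all these topologies once the values of the error are sorted. We work on the unit cube, with a Lipschitz compactly supported kernel, a density which is positive and Hölder continuous near the cube, and a bandwidth such that $h\to0$ and $nh^d/|\log h|\to\infty$. After a nonrandom centering and a linear change of time, the decreasing rearrangement of $|\hat f_n-f_n|$ converges weakly in the uniform topology at a rate of order $\sqrt{nh^d|\log h|}$. The limit is an explicit non-Gaussian process whose law depends only on $d$. The same convergence holds in $L^p$ for $p>2$. For $1\le p\le2$ no change of time is needed, the rate is $\sqrt n$ and the limit is Gaussian. Both ranges of $p$ are sharp.

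**AMS Subject Classifications:** 60F17, 60G70, 62G07, 62G20.

**Keywords:** Kernel density estimator, weak convergence, decreasing rearrangement, $\ell^\infty$ space, excursion set.

## 1 Introduction

Given independent random vectors $X_1,X_2,\dots$ with a common density $f$ on $\mathbb R^d$, the estimator of Rosenblatt (1956) and Parzen (1962) is

$$\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{x-X_i}h\right),$$

where the kernel $K$ has unit integral and $h=h(n)\to0$. We write $f_n(x)=\mathbb E\hat f_n(x)$. Many real-valued summaries of the error $\hat f_n-f_n$ have limit laws under suitable conditions. Its $L^p$ norms are asymptotically normal (Csörgő and Horváth, 1988, Beirlant and Mason, 1995, Giné *et al.*, 2003), and its uniform norm is asymptotically Gumbel (Bickel and Rosenblatt, 1973, Giné *et al.*, 2004).

For the error as a random function, the known results are negative. Let $r_n/\sqrt n\to0$. Nishiyama (2011), extending Ruymgaart (1998), proved that $r_n(\hat f_n-f_n)$ can only converge weakly to 0 in $L^2$, and Stupfler (2014) did the same in $L^p$ for $1\le p<\infty$. Stupfler (2016) then treated the space $\ell^\infty(S)$ of bounded functions on a set $S$. He showed that tight limits vanish almost everywhere and, under conditions close to those of Giné and Guillou (2002), that there is no limit at all from the rate $\sqrt{nh^d/|\log h|}$ onwards. Functional limit theorems are available if the error is integrated against a class of test functions (see *e.g.* Giné and Nickl, 2008), but this gives up the $L^p$ and uniform norms.

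These norms depend on the values of a function and not on the places where the values are taken. We therefore ask whether weak convergence is restored, in the same topologies, when the places are forgotten. The object which records only the values of $|g|$ is the decreasing rearrangement

$$g^*(s)=\inf\{z\ge0:\ |\{x\in S:|g(x)|>z\}|\le s\},\qquad s\ge0,$$

where $|A|$ is the Lebesgue measure of $A$. When $g$ is the error, $g^*(s)$ is the half-width of the narrowest band around $\hat f_n$ which contains $f_n$ outside a set of volume $s$.

We answer the question for $S=[0,1]^d$, when $K$ is Lipschitz and compactly supported, $f$ is positive and Hölder continuous near $S$, and $nh^d/|\log h|\to\infty$. Let $Z_n$ be $\sqrt{nh^d}(\hat f_n-f_n)$, scaled so that its largest asymptotic variance on $S$ is 1. We construct a nonrandom function $q_n$ and a number $w_n$ of order $h^d|\log h|^{-d/2}$ such that

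$$\sqrt{2d|\log h|}\,\big[Z_n^*(w_nt)-q_n(w_n(t\vee1))\big]\ \to\ Q(t)+\log(t\vee1)$$

weakly in $\ell^\infty([0,\infty))$, and in $L^p([0,\infty))$ for every $p>2$. Here $Q$ is the inverse of the random function

$$U(y)=\frac1{\Gamma(1+d/2)}\sum_{i\ge1}(y_i-y)_+^{d/2},$$

and $y_1>y_2>\cdots$ are the points of a Poisson process on $\mathbb R$ with intensity $e^{-y}dy$. The limit involves neither $f$ nor $K$, and nothing is assumed about the set where $f$ is maximal. For $1\le p\le2$, we prove instead that the centered rearrangement of $\sqrt n(\hat f_n-f_n)$ converges in $L^p([0,1])$ to a nondegenerate Gaussian process. Finally, we show that no nonrandom relabeling of $S$ produces a random tight limit in the uniform topology, whatever the rate and the centering.

The closest earlier results concern the volume of excursion sets of stationary processes and fields. At high levels, Berman (1980, 1983) obtained compound Poisson limits and Hsing and Leadbetter (1998) studied the excursion random measure; see Dębicki *et al.* (2023) for tail asymptotics in the case of fields. At fixed levels, central limit theorems are surveyed in Spodarev (2014). We borrow Berman's idea of conditioning on an exceedance at a single point, and the Poissonization method of Beirlant and Mason (1995). Our process is neither stationary nor Gaussian, and under our bandwidth condition its tails need not be equivalent to Gaussian tails at the relevant levels. Moreover, convergence in norm requires control of all levels at once, and this is where the threshold $p=2$ arises. To our knowledge, the weak convergence of the rearranged error has not been considered before.

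Section 2 contains the results and their proofs, and Section 3 discusses their scope.

## 2 Main results

From now on $S=[0,1]^d$. We allow a weight function $\omega$, and we assume the following throughout.

**(K)** The kernel $K$ is Lipschitz, has unit integral and vanishes outside the Euclidean ball with center 0 and radius $1/2$.

**(R)** On an open neighborhood of $S$, the functions $f$ and $\omega$ are positive and Hölder continuous with exponent $\eta\in(0,1]$. The maximum over $S$ of $\sigma^2:=\omega^2f\int K^2$ is 1.

**(W)** $h\to0$ and $nh^d/|\log h|\to\infty$.

The radius $1/2$ and the maximum 1 are only normalizations. A constant $\omega$ gives the plain error, and $\omega=(f\int K^2)^{-1/2}$ gives the standardized error. Set

$$N=nh^d,\qquad\lambda=\sqrt{2d|\log h|},\qquad Z_n=\sqrt N\,\omega\,(\hat f_n-f_n),$$

$$\rho(t)=\frac{\int K(v)K(v+t)\,dv}{\int K^2},\qquad\Lambda=\frac{\int\nabla K\,\nabla K^\top}{\int K^2},\qquad w_n=\frac{(2\pi)^{d/2}}{\sqrt{\det\Lambda}}\left(\frac h\lambda\right)^d.$$

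The letters $c,C$ denote positive constants which do not depend on $n$, on points of $S$ or on the level $z$, and inequalities are claimed for $n$ large. By (W), $\lambda=o(\sqrt N)$ and $e^{-cN}=o(h^m)$ for every $m$. Since $K$ is nonzero and compactly supported, $\Lambda$ is positive definite and $|\rho(t)|<1$ for $t\ne0$. As $1-\rho(t)=t^\top\Lambda t/2+o(|t|^2)$, we have

$$1-\rho(t)\ge c|t|^2\quad\text{and}\quad1+\rho(t)\ge c\qquad\text{for }|t|\le2.\tag{1}$$

Our centering is defined through a Poisson process $\Pi$ with intensity $\nu(dy)=nf(y)dy$. Let

$$k_x(y)=\frac{\omega(x)}{\sqrt N}K\left(\frac{x-y}h\right),\qquad\tilde Z_n(x)=\int k_x\,d(\Pi-\nu).$$

Replacing $\Pi$ by $\sum_{i\le n}\delta_{X_i}$ gives back $Z_n$. The restrictions of $\tilde Z_n$ to sets at mutual distances at least $h$ are independent. Let $V_n(z)=|\{x\in S:|Z_n(x)|>z\}|$, define $\tilde V_n$ likewise, and put

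$$H_n(z)=\mathbb E\tilde V_n(z),\qquad q_n(s)=\inf\{z\ge0:H_n(z)\le s\},\qquad u_n=q_n(w_n).$$

For $s,z\ge0$,

$$Z_n^*(s)>z\iff V_n(z)>s,\qquad q_n(s)>z\iff H_n(z)>s.\tag{2}$$

The Gaussian counterpart of $H_n$ is $H(z)=\int_S2(1-\Phi(z/\sigma(x)))\,dx$, where $\Phi$ is the standard normal distribution function. We write $q$ for its inverse, extended by 0 beyond 1, and $\psi=-H'$. Rearrangement does not increase uniform distances. Since $Z_n$ is a random element of the separable space $\mathcal C(S)$, all the rearranged processes below are Borel measurable.

Two facts about Poisson integrals will be used repeatedly. First, if $g$ is bounded and $\kappa(g)=\int(e^g-1-g)\,d\nu$, then under the tilted probability with density $\exp(\int g\,d(\Pi-\nu)-\kappa(g))$, the process $\Pi$ is Poisson with intensity $e^g\nu$. The second is a Berry–Esseen bound.

**(BE)** Let $\Pi'$ be Poisson with intensity $\mu$. Let $g$ take values in $\mathbb R^m$, be bounded by $CN^{-1/2}$, vanish outside a set of $\mu$-measure at most $CN$, and satisfy $\int gg^\top d\mu\ge cI$. Then, uniformly over convex sets, the law of $\int g\,d(\Pi'-\mu)$ is within $O(N^{-1/2})$ of the centered normal law with the same covariance.

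Indeed, this integral is a sum of $\lceil N\rceil$ independent and identically distributed centered vectors with third absolute moments $O(N^{-3/2})$. For such a sum, once standardized, the error over convex sets is at most a constant depending on $m$ times the sum of the third absolute moments (Bentkus, 2003).

We first compare $Z_n$ with $\tilde Z_n$. Fix a closed cube $S'$, inside the neighborhood in (R), whose interior contains $S$. Then $p_0=\int_{S'}f<1$. Let $\xi_n=(\Pi(S')-np_0)/\sqrt n$.

**Proposition 1.** *(i) The two processes can be coupled so that $\lambda\sup_S|Z_n-\tilde Z_n|\to0$ in probability.*

*(ii) For every nonnegative measurable $F$ on $\mathcal C(S)$, we have $\mathbb EF(Z_n)=\mathbb E[F(\tilde Z_n)\ell_n]$, where*

$$\ell_n=(1-p_0)^{-1/2}\exp\big(-\xi_n^2/(2(1-p_0))\big)+o(1)$$

*uniformly. In particular $\mathbb EF(Z_n)\le C\,\mathbb EF(\tilde Z_n)$.*

**Proof of Proposition 1.** Take $\Pi=\sum_{i\le n'}\delta_{X_i}$, where $n'$ is an independent Poisson variable with mean $n$. Cover $S'$ by $O(h^{-d})$ cubes of side $h$, and count in each the $X_i$ whose index lies between $n$ and $n'$. Then $\sup_S|Z_n-\tilde Z_n|$ is at most $CN^{-1/2}$ times the largest count. Given $n'$ with $|n'-n|\le A\sqrt n$, each count is binomial with mean at most $CA\sqrt Nh^{d/2}$. It exceeds $m=\varepsilon\sqrt N/\lambda$ with probability at most $(eCA\lambda h^{d/2}/\varepsilon)^m$, which is $o(h^d)$ because $m\to\infty$. This proves (i).

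The sample is distributed as $\Pi$ given $\Pi(\mathbb R^d)=n$. Hence (ii) holds with $\ell_n$ equal to the value at $j=\Pi(S')$ of $\mathbb P(\Pi(\mathbb R^d\setminus S')=n-j)/\mathbb P(\Pi(\mathbb R^d)=n)$. The expansion of $\ell_n$ is the local limit theorem for the Poisson distribution. ∎

The next result describes the centering, both in the tail and at very fine scales.

**Proposition 2.** *Uniformly in $x\in S$ and $0\le z\le z'\le3\lambda$:*

*(i) $\log\mathbb P(\pm\tilde Z_n(x)>z)=-z^2/(2\sigma^2(x))+o(\lambda^2)$ and $\log H_n(z)=-z^2/2+o(\lambda^2)$;*

*(ii) $u_n/\lambda\to1$, and $H_n(u_n+y/\lambda)/w_n\to e^{-y}$ for each fixed $y\in\mathbb R$;*

*(iii) $H_n(z')\le H_n(z)\exp(-c(1+z')(z'-z))$;*

*(iv) $H_n(0)=1-O(e^{-cN})$ and $H_n(z)-H_n(z')=\int_z^{z'}(\psi+o(1))+O(e^{-cN})$.*

**Proof of Proposition 2.** Let $k=\pm k_x$, $Y=\int k\,d(\Pi-\nu)$ and $\sigma_n^2=\int k^2d\nu=\sigma^2(x)+O(h^\eta)$. Write $\mathbb P_\theta$ for the tilt by $\theta k$, and $\nu_\theta=e^{\theta k}\nu$. For $0\le\theta\le C\lambda$, the variance of $Y$ under $\mathbb P_\theta$ is $\sigma_n^2(1+O(\theta/\sqrt N))$. This variance is the derivative of $\mathbb E_\theta Y$, so the equation $\mathbb E_\theta Y=z$ has a unique solution

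$$\theta=\theta(z)=z\sigma_n^{-2}\big(1+O(z/\sqrt N)\big).$$

Put $J(z)=\theta z-\kappa(\theta k)$. Then $J(0)=0$, $J'=\theta$, and

$$\mathbb P(Y>z)=e^{-J(z)}\,\mathbb E_\theta\big[e^{-\theta(Y-z)};Y>z\big].$$

The function $r(a)=e^{a^2/2}(1-\Phi(a))$ is of exact order $1/(1+a)$ on $[0,\infty)$, and $|r'(a)|\le C/(1+a^2)$. The integrand above is a function of $Y$ with total variation at most 2. By (BE), its expectation is $r(\theta\sqrt{\operatorname{Var}_\theta Y})+O(N^{-1/2})$, whence

$$\mathbb P(Y>z)=e^{-J(z)}\,r(z/\sigma_n)\big(1+O((1+z)/\sqrt N)\big).\tag{3}$$

This gives (i), since $\{x\in S:\sigma(x)>1-\varepsilon\}$ has positive measure for each $\varepsilon>0$. As $\log w_n\sim-\lambda^2/2$, it follows that $u_n/\lambda\to1$.

Suppose that $z/\lambda\to1$, and let $\pi_n$ be the probability on $S$ with density $\mathbb P(|\tilde Z_n(x)|>z)/H_n(z)$. By (i), this density is $\exp(-\lambda^2(\sigma^{-2}(x)-1)/2+o(\lambda^2))$. Thus, for every $\varepsilon>0$,

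$$\pi_n\big(\{x:\sigma(x)\le1-\varepsilon\text{ or }\operatorname{dist}(x,\partial S)\le h\}\big)\to0.\tag{4}$$

By (3), $\mathbb P(Y>z+y/\lambda)/\mathbb P(Y>z)=e^{-y/\sigma^2(x)}+o(1)$ uniformly in $x$. With (4), we get $H_n(z+y/\lambda)/H_n(z)\to e^{-y}$. Since $H_n(u_n)\le w_n<H_n(u_n-\varepsilon/\lambda)$ for every $\varepsilon>0$, (ii) follows.

The last two statements need a local limit theorem. Fix $a>0$ with $2a<\max K$. On each line parallel to the first axis which meets $\{K>2a\}$, the preimage under $K$ of a Borel set $A\subset(0,2a)$ has length at least $|A|/\operatorname{Lip}(K)$. The image of $\nu_\theta$ under $k$ therefore dominates $c_1N$ times the uniform law on $\pm N^{-1/2}\omega(x)(0,2a)$, for some $c_1>0$. Under $\mathbb P_\theta$ we may thus write, in distribution,

$$Y=a\,\omega(x)N^{-1/2}(\zeta_1+\dots+\zeta_M)+Y',$$

where $M$ is Poisson with mean $c_1N$, and the $\zeta_i$ are independent, uniform on $[-1,1]$ and independent of $(M,Y')$.

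The event $\{M\ge c_1N/2\}$ has probability $1-O(e^{-cN})$. The density of a standardized sum of uniform variables converges uniformly to the normal density (Feller, 1971, Section XV.5). Conditioning on $(M,Y')$, we see that the law of $Y$ restricted to this event has a density which is uniformly within $o(1)$ of a $C$-Lipschitz function. By (BE), that density must then be uniformly within $o(1)$ of the $\mathcal N(z,\sigma^2(x))$ density. Taking $z=\theta=0$ gives (iv).

Undoing the tilt and using (3), the law of $Y$ under $\mathbb P$ dominates $c(1+z)\mathbb P(Y>z)$ times Lebesgue measure on $[z,z+1/\lambda]$. Summing over signs and integrating in $x$ yields

$$H_n(z)-H_n(z')\ge c(1+z)(z'-z)H_n(z)\qquad\text{for }z\le z'\le z+1/\lambda.$$

Iterating along fine subdivisions gives $H_n(z')\le H_n(z)\exp(-c\int_z^{z'}(1+v)\,dv)$ for all $z\le z'\le3\lambda$, which implies (iii). ∎

From (2) and Proposition 2(iii) we obtain, for $0\le z\le3\lambda$ and $w_n\le s\le s'$,

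$$|z-q_n(s)|\le C\,\frac{|\log(s/H_n(z))|}{1+z},\qquad q_n(s)-q_n(s')\le C\,\frac{\log(s'/s)}{1+q_n(s)}.\tag{5}$$

We turn to the fluctuations of $V_n$. The factor $(1+z)^{-d}$ below reflects the fact that an excursion above level $z$ has diameter of order $h/z$.

**Proposition 3.** *If $1\le z\le3\lambda$, $|t|\le2$ and $x,x+ht\in S$, then*

$$\mathbb P\big(|\tilde Z_n(x)|>z,\,|\tilde Z_n(x+ht)|>z\big)\le Ce^{-cz^2|t|^2}\Big[\mathbb P(|\tilde Z_n(x)|>z)+\mathbb P(|\tilde Z_n(x+ht)|>z)\Big].\tag{6}$$

*Moreover, for $0\le z\le3\lambda$,*

$$\mathbb E\big(V_n(z)-H_n(z)\big)^2\le Ch^d(1+z)^{-d}H_n(z).\tag{7}$$

**Proof of Proposition 3.** Choose signs in $k_1=\pm k_x$ and $k_2=\pm k_{x+ht}$. Let $Y_j,\theta_j,J_j$ be the corresponding quantities at level $z$ in the previous proof. Put $g=(\theta_1k_1+\theta_2k_2)/2$ and $\Xi=\int g\,d(\Pi-\nu)-(\theta_1+\theta_2)z/2$. We have

$$\kappa(g)=\tfrac12\kappa(\theta_1k_1)+\tfrac12\kappa(\theta_2k_2)-D,\qquad D=\tfrac12\int\big(e^{\theta_1k_1/2}-e^{\theta_2k_2/2}\big)^2d\nu.$$

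If $\mathbb E_g$ denotes expectation under the tilt by $g$, then

$$\mathbb P(Y_1>z,Y_2>z)\le\mathbb P(\Xi>0)=e^{-(J_1+J_2)/2-D}\,\mathbb E_g[e^{-\Xi};\Xi>0].$$

Note that $D\ge c\int(\theta_1k_1-\theta_2k_2)^2d\nu$, and that $f$ and $\omega$ are bounded below on $S'$.

If the signs differ, (1) gives $D\ge cz^2(1+\rho(t))\ge cz^2$. If they agree, it gives $D\ge cz^2(1-\rho(t))\ge cz^2|t|^2$, and also $\int g^2e^gd\nu\ge cz^2$. In the latter case, (BE) applied to $g/z$ shows that $\Xi$ falls in any unit interval with tilted probability at most $C/z$. In both cases,

$$\mathbb P(Y_1>z,Y_2>z)\le Ce^{-cz^2|t|^2}z^{-1}\big(e^{-J_1}+e^{-J_2}\big),$$

and (6) follows from (3).

By independence at distances larger than $h$, the variance of $\tilde V_n(z)$ is at most $h^d$ times the integral of the left side of (6) over $x$ and $|t|\le1$. This is at most $Ch^dH_n(z)$ for every $z$, and at most $Ch^dz^{-d}H_n(z)$ for $z\ge1$. Proposition 1(ii) now gives (7). ∎

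Next we show that the error is close to a paraboloid near a high point.

**Proposition 4.** *Fix $b\in\mathbb R$ and $R>0$. Let $z=u_n+b/\lambda$, $x\in S$ and $Y=\pm\tilde Z_n(x)$. With the same sign, put*

$$D_n(t)=\lambda\big(\pm\tilde Z_n(x+ht/\lambda)-Y\big),\qquad|t|\le R.$$

*Conditionally on $Y>z$, the following hold.*

*(i) Each moment of the $\eta/2$-Hölder seminorm of $D_n$ is bounded, uniformly in $x$ and in large $n$.*

*(ii) If $x=x_n$ and $\sigma(x_n)\to1$, then $(\lambda(Y-z),D_n)$ converges weakly, in the uniform topology, to*

$$\big(E,\ t\mapsto\zeta^\top\Lambda^{1/2}t-t^\top\Lambda t/2\big),$$

*where $E$ is standard exponential and $\zeta$ is an independent standard normal vector.*

**Proof of Proposition 4.** Let $\theta=\theta(z)$, which is of exact order $\lambda$. By (3), the conditional probability has density at most $C\lambda e^{-\theta(Y-z)}\mathbf 1\{Y>z\}$ with respect to $\mathbb P_\theta$. Split $\Pi$ by fair coin tosses into two parts. Under $\mathbb P_\theta$ they are independent Poisson processes with intensity $\nu_\theta/2$. Given either part, (BE) applied to the other shows that $Y$ falls in any interval of length $1/\lambda$ with probability at most $C/\lambda$. The law of each part given $Y>z$ therefore has a bounded density with respect to its law under $\mathbb P_\theta$. By the triangle and Jensen inequalities,

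$$\mathbb E\big[\|M\|^m\mid Y>z\big]\le C_m\,\mathbb E_\theta\|M\|^m,\qquad m\ge1,\tag{8}$$

whenever $M$ is an integral, or a process of integrals, against $\Pi-\nu_\theta$, and $\|\cdot\|$ is the absolute value or a Hölder seminorm.

Write $D_n=\mu_n+M_n$, where $\mu_n=\mathbb E_\theta D_n$ and

$$M_n(t)=\int g_t\,d(\Pi-\nu_\theta),\qquad g_t=\pm\lambda(k_{x+ht/\lambda}-k_x).$$

Let $\tau=\pm\theta\omega(x)/\sqrt N$, which tends to 0, and $F=(e^{\tau K}-1)/\tau$. A change of variables gives

$$\mu_n(t)=\lambda\theta\,\omega(x)\int\big[\omega(x+ht/\lambda)K(v+t/\lambda)-\omega(x)K(v)\big]F(v)f(x-hv)\,dv.$$

Freezing $f$ and $\omega$ at $x$ changes this function by $O(\lambda^2h^\eta)=o(1)$ in $\eta$-Hölder norm. What remains is

$$\lambda\theta\,\omega^2(x)f(x)\,[\chi(t/\lambda)-\chi(0)],\qquad\chi(a)=\int K(v+a)F(v)\,dv.$$

Now $\nabla\chi(0)=0$, because $F\nabla K$ is the gradient of the compactly supported Lipschitz function $(e^{\tau K}-1-\tau K)/\tau^2$. The Hessian of $\chi$ is $-\int\nabla K(v+a)\nabla K(v)^\top e^{\tau K(v)}dv$, which tends to $-\Lambda\int K^2$ as $(a,\tau)\to0$. Since $\theta\sigma^2(x)/\lambda\to1$, the functions $\mu_n$ are bounded in $\eta$-Hölder norm and converge to $-t^\top\Lambda t/2$.

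We have $|g_t-g_{t'}|\le CN^{-1/2}|t-t'|^\eta$, and these functions vanish outside a set of $\nu_\theta$-measure $O(N)$. Under $\mathbb P_\theta$, the $j$th cumulant of $M_n(t)-M_n(t')$ is thus $O(|t-t'|^{\eta j})$, and so is the $j$th moment. Kolmogorov's continuity theorem and (8) prove (i), and hence the conditional tightness of $D_n$.

For (ii), let

$$T_n=\pm N^{-1/2}\omega(x)\int\nabla K((x-y)/h)\,(\Pi-\nu_\theta)(dy).$$

Difference quotients of $K$ converge in $L^2$, so $\mathbb E_\theta(M_n(t)-t^\top T_n)^2\to0$. By (8), the same holds conditionally on $Y>z$. As $\int K\nabla K=0$, the covariance of $(Y,T_n)$ under $\mathbb P_\theta$ tends to $\operatorname{diag}(1,\Lambda)$. The error in (BE) is $o(1/\lambda)$. Therefore, for every bounded interval $I$ and every rectangle $A$,

$$\lambda\,\mathbb P_\theta\big(\lambda(Y-z)\in I,\,T_n\in A\big)\to(2\pi)^{-1/2}|I|\,\mathbb P(\Lambda^{1/2}\zeta\in A).$$

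Finally, $\theta/\lambda\to1$, and by (3) the conditional probability has density $(1+o(1))\sqrt{2\pi}\,\lambda e^{-\theta(Y-z)}\mathbf 1\{Y>z\}$ with respect to $\mathbb P_\theta$. Hence $(\lambda(Y-z),T_n)$ converges conditionally to $(E,\Lambda^{1/2}\zeta)$, which proves (ii). ∎

We can now identify the top of the rearrangement. The function $U$ of the introduction is almost surely continuous, and it decreases strictly from $\infty$ to 0 on $(-\infty,y_1]$. Its inverse $Q(t)=\inf\{y:U(y)\le t\}$ is thus continuous on $[0,\infty)$, with $Q(0)=y_1$.

**Proposition 5.** *For every $T>0$, the process $t\mapsto\lambda(Z_n^*(w_nt)-u_n)$ converges weakly to $Q$ in $\ell^\infty([0,T])$.*

**Proof of Proposition 5.** By Proposition 1(i), it is enough to consider $Q_n(t)=\lambda(\tilde Z_n^*(w_nt)-u_n)$. Put

$$A_n(x)=\lambda(|\tilde Z_n(x)|-u_n),\qquad U_n(y)=w_n^{-1}|\{x\in S:A_n(x)>y\}|.$$

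We first show that the finite-dimensional distributions of $U_n$ converge to those of $U$. Let $g$ be a finite combination, with nonnegative coefficients, of indicators of half-lines $(b_j,\infty)$. Set $b=\min_jb_j$, $z=u_n+b/\lambda$ and

$$I_n=w_n^{-1}\int_Sg(A_n(x))\,dx,\qquad\bar g(y)=(2\pi)^{-d/2}\int_{\mathbb R^d}g(y-|t|^2/2)\,dt.$$

When $g=\mathbf 1_{(b,\infty)}$, we have $\bar g(y)=(y-b)_+^{d/2}/\Gamma(1+d/2)$. We must therefore prove that $I_n$ converges in distribution to $\sum_i\bar g(y_i)$.

The Laplace transform $\varphi_n(\beta)=\mathbb Ee^{-\beta I_n}$ satisfies

$$-\varphi_n'(\beta)=w_n^{-1}\int_S\mathbb E\big[g(A_n(x))e^{-\beta I_n}\big]dx.\tag{9}$$

For each $x$, split $I_n=I^1(x)+I^2(x)+I^3(x)$ according to whether the distance from the integration variable to $x$ is at most $Rh/\lambda$, between $Rh/\lambda$ and $2h$, or larger. By (6) and Proposition 2(ii), deleting $I^2(x)$ changes (9) by at most

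$$C\beta\,w_n^{-2}H_n(z)\,h^d\int_{|t|>R/\lambda}e^{-cz^2|t|^2}dt\le C\beta\int_{|t|>R}e^{-c|t|^2}dt.$$

The variable $I^3(x)$ is independent of $(A_n(x),I^1(x))$. By Proposition 2(i), $\mathbb E[I^1(x)+I^2(x)]\le C\lambda^dh^{d+o(1)}\to0$, so that $\mathbb Ee^{-\beta I^3(x)}=\varphi_n(\beta)+o(1)$ uniformly in $x$.

The level sets of a paraboloid have measure zero. Hence (4) and Propositions 2(ii) and 4(ii) show that $w_n^{-1}\int_S\mathbb E[g(A_n(x))e^{-\beta I^1(x)}]dx$ converges to

$$\int_{\mathbb R}e^{-y}g(y)\,\mathbb E\exp\left(-\frac{\beta\sqrt{\det\Lambda}}{(2\pi)^{d/2}}\int_{|t|\le R}g\big(y+\zeta^\top\Lambda^{1/2}t-t^\top\Lambda t/2\big)dt\right)dy.$$

Completing the square, we see that as $R\to\infty$ this tends to

$$a(\beta):=\int_{\mathbb R}e^{-y}g(y)\,\mathbb Ee^{-\beta\bar g(y+|\zeta|^2/2)}dy=\int_{\mathbb R}e^{-y}\,\bar g(y)\,e^{-\beta\bar g(y)}dy.$$

The last equality comes from taking $y+|\zeta|^2/2$ as the new variable. Thus $\varphi_n'+a\varphi_n\to0$ pointwise. The convergence is bounded because $\mathbb EI_n=O(1)$. Integrating,

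$$\varphi_n(\beta)\to\exp\left(-\int_{\mathbb R}\big(1-e^{-\beta\bar g(y)}\big)e^{-y}dy\right),$$

which is the Laplace transform of $\sum_i\bar g(y_i)$.

Now $Q_n(t)\le y$ if and only if $U_n(y)\le t$, and the law of $U(y)$ has no atom in $(0,\infty)$. The finite-dimensional distributions of $Q_n$ therefore converge to those of $Q$ on $(0,\infty)$.

To include $t=0$ we must rule out thin spikes. Fix $y$ and $\varepsilon>0$, and suppose that $Q_n(0)>y+\varepsilon$ and $U_n(y)\le t$. Let $x_0$ maximize $A_n$ on $S$, and put

$$m_0=\sup_{0<|v|\le1}\frac{|A_n(x_0+hv/\lambda)-A_n(x_0)|}{|v|^{\eta/2}},\qquad\delta=1\wedge(\varepsilon/m_0)^{2/\eta}.$$

Then $A_n>y$ on the set of points of $S$ within distance $\delta h/\lambda$ of $x_0$. This set has volume at least $c_0\delta^dw_n$ for some $c_0>0$, so $c_0\delta^d\le t$. If $t<c_0$, it follows that $m_0=\varepsilon\delta^{-\eta/2}$.

Let $m(x)$ be the $\eta/2$-Hölder seminorm of $v\mapsto A_n(x+hv/\lambda)$ on $\{|v|\le2\}$. On the same set we have $m(x)\ge m_0$, and so

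$$w_n^{-1}\int_S\mathbf 1\{A_n(x)>y\}\,(m(x)/\varepsilon)^{4d/\eta}dx\ge c_0\delta^{-d}\ge c_0^2/t.$$

The left side has bounded expectation by Propositions 2(ii) and 4(i). Markov's inequality gives

$$\limsup_n\mathbb P\big(Q_n(0)>y+\varepsilon,\ Q_n(t)\le y\big)\le C_{y,\varepsilon}\,t.$$

Apply this to the finitely many $y\in\varepsilon\mathbb Z\cap[-A,A+\varepsilon]$. Let $t\to0$ and then $A\to\infty$, recalling that $Q(1)\le Q(t)\le Q(0)$ for $t\le1$. We obtain

$$\lim_{t\to0}\limsup_n\mathbb P\big(Q_n(0)-Q_n(t)>2\varepsilon\big)=0.$$

The finite-dimensional distributions thus converge on $[0,T]$. As $Q_n$ is monotone and $Q$ is continuous, this implies weak convergence in $\ell^\infty([0,T])$. ∎

Our first theorem extends this convergence to the whole rearrangement. For $t\ge0$, let

$$W_n(t)=\lambda\big[Z_n^*(w_nt)-q_n(w_n(t\vee1))\big],\qquad W(t)=Q(t)+\log(t\vee1).$$

**Theorem 1.** *Assume (K), (R) and (W). Almost surely, $W$ is continuous, tends to 0 at infinity and belongs to $L^p([0,\infty))$ for every $p>2$. The process $W_n$ converges weakly to $W$ in $\ell^\infty([0,\infty))$, and in $L^p([0,\infty))$ for every $2<p<\infty$.*

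**Proof of Theorem 1.** By Proposition 2(ii), $\lambda(q_n(w_nt)-u_n)\to-\log t$ uniformly on $[1,T]$. Proposition 5 then gives the convergence of $W_n$ to $W$ in $\ell^\infty([0,T])$, and hence in $L^p([0,T])$.

To handle large $t$, we first note that

$$\frac\lambda{1+q_n(w_nt)}\le C(1+\log t),\qquad t\ge1.\tag{10}$$

This is clear if $q_n(w_nt)\ge\lambda/2$. Otherwise $w_nt\ge H_n(\lambda/2)=h^{d/4+o(1)}$, and so $\log t\ge\lambda$.

Let $t\ge1$, $0<a\le1$, $s=w_nt$ and $z=q_n(s)\le u_n$. If $W_n(t)>a$, then $V_n(z')>s$ for $z'=z+a/\lambda$. If $W_n(t)<-a$, then $z'=z-a/\lambda$ is positive and $V_n(z')\le s$. In either case, (2) and Proposition 2(iii) show that

$$|V_n(z')-H_n(z')|\ge c\,\max(s,H_n(z'))\,(1+z)\,a/\lambda.$$

By (7), Markov's inequality and (10),

$$\mathbb P(|W_n(t)|>a)\le\frac{Ch^d\lambda^2}{(1+z)^{d+2}s\,a^2}\le\frac{C(1+\log t)^{d+2}}{t\,a^2}.\tag{11}$$

For $t=j^4$ and $a=1/j$, these bounds are summable over $j\ge2$. By (5) and (10), the function $\lambda q_n(w_nt)$ varies by at most $C(\log j)/j$ on $[j^4,(j+1)^4]$. Since $Z_n^*$ is monotone, it follows that

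$$\lim_{T\to\infty}\limsup_n\mathbb P\big(|W_n(t)|>t^{-1/5}\text{ for some }t\ge T\big)=0.$$

For $2<p<\infty$, integrating (11) against $pa^{p-1}da$ also gives

$$\mathbb E\int_T^\infty\big(|W_n(t)|\wedge t^{-1/5}\big)^pdt\le C_p\int_T^\infty\frac{(1+\log t)^{d+2}}{t^{1+(p-2)/5}}\,dt,$$

which tends to 0 as $T\to\infty$. Thus, in the uniform norm and in each of these $L^p$ norms,

$$\lim_{T\to\infty}\limsup_n\mathbb P\big(\|W_n\mathbf 1_{(T,\infty)}\|>\varepsilon\big)=0\qquad\text{for every }\varepsilon>0.$$

By weak convergence on $[T,T']$, followed by $T'\to\infty$, we find that $\|W\mathbf 1_{(T,\infty)}\|\to0$ in probability. By monotonicity in $T$, this holds almost surely, which proves the assertions about $W$. The truncated processes converge weakly and the truncation errors are uniformly negligible, so $W_n$ converges weakly to $W$ (Billingsley, 1999, Theorem 3.2). ∎

The limit is tight, since it lives in the space of continuous functions vanishing at infinity. It is not Gaussian: $W(0)=y_1$ has the Gumbel law, and the convergence of $W_n(0)$ is a theorem of Bickel–Rosenblatt type. The whole path of $W$ determines all the $y_i$.

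**Remark 1.** If $nh^d/|\log h|^3\to\infty$, then $q_n$ may be replaced by the fixed function $q$ in the $\ell^\infty$ statement. Indeed, (3) gives, uniformly on $[0,3\lambda]$,

$$\log\frac{H_n(z)}{H(z)}=O\left(\frac{1+z^3}{\sqrt N}+(1+z^2)h^\eta\right)=o\left(\frac{1+z}\lambda\right).$$

By Proposition 2(iii), $H(z+\varepsilon/\lambda)\le H_n(z)$ and $H_n(z+\varepsilon/\lambda)\le H(z)$ for $z\le2\lambda$ and $n$ large. Hence $\lambda\sup_{s\ge w_n}|q_n(s)-q(s)|\to0$. For the standardized error, $q(s)=\Phi^{-1}(1-s/2)$ on $(0,1]$, so the centering is then free of $f$. Likewise, $f_n$ may be replaced by $f$ in the $\ell^\infty$ statement whenever $\sqrt{nh^d|\log h|}\sup_S|f_n-f|\to0$.

For $p\le2$, the fluctuations of the rearrangement come from its bulk. Let

$$G_n(s)=h^{-d/2}\big[Z_n^*(s)-q_n(s\vee w_n)\big],\qquad0\le s\le1.$$

This is $\sqrt n\,(\omega(\hat f_n-f_n))^*$ minus a nonrandom function. Let $B$ be a centered Gaussian process on $[0,\infty)$ with covariance

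$$\mathbb E[B(z)B(z')]=\int_S\int_{\mathbb R^d}\operatorname{Cov}\big(\mathbf 1\{\sigma(x)|\zeta_0|>z\},\,\mathbf 1\{\sigma(x)|\zeta_t|>z'\}\big)\,dt\,dx,\tag{12}$$

where $\zeta_0$ and $\zeta_t$ are jointly normal, standard, and have correlation $\rho(t)$. By Mehler's expansion, the integrand for $z=z'>0$ is a nonzero power series in $\rho(t)^2$ with nonnegative coefficients. Hence $B(z)$ has positive variance for every $z>0$. The proof below shows that $B$ exists and can be taken continuous.

**Theorem 2.** *Assume (K), (R) and (W). The Gaussian process $G=(B/\psi)\circ q$ belongs almost surely to $L^2([0,1])$, and $G_n$ converges weakly to $G$ in $L^p([0,1])$ for every $1\le p\le2$.*

**Proof of Theorem 2.** It suffices to take $p=2$. Put $B_n=h^{-d/2}(V_n-H_n)$ and $\tilde B_n=h^{-d/2}(\tilde V_n-H_n)$. We first prove that $B_n$ converges weakly to $B$ in $\ell^\infty([0,M])$ for every $M$.

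Partition $\mathbb R^d$ into cubes of side $h$. Any linear combination of $\xi_n$ and finitely many $\tilde B_n(z_j)$ is the sum of a centered 1-dependent field indexed by $O(h^{-d})$ cubes. Its terms have third absolute moments $O(h^{3d/2})$. For such a sum with unit variance, the Kolmogorov distance to the normal law is at most a constant depending on $d$ times the sum of the third absolute moments (Chen and Shao, 2004, Theorem 2.6). Joint asymptotic normality therefore follows once the covariances converge.

The covariance of $\tilde B_n$ tends to (12), by the central limit theorem for $(\tilde Z_n(x),\tilde Z_n(x+ht))$ and dominated convergence. If $\mathcal B_x$ is the ball with center $x$ and radius $h$, then

$$\operatorname{Cov}(\tilde B_n(z),\xi_n)=\int_S\mathbb E\big[\mathbf 1\{|\tilde Z_n(x)|>z\}\,N^{-1/2}(\Pi-\nu)(\mathcal B_x)\big]dx.$$

The pair $(\tilde Z_n(x),N^{-1/2}(\Pi-\nu)(\mathcal B_x))$ has bounded second moments and a centered normal limit. Since the indicator is an even function of $\tilde Z_n(x)$, this covariance tends to 0.

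For tightness, divide the cubes into $2^d$ classes according to the parities of their coordinates. The terms within a class are independent. With $\delta=|H_n(z)-H_n(z')|$, expanding fourth moments gives

$$\mathbb E|\tilde B_n(z)-\tilde B_n(z')|^4\le C(\delta^2+h^d\delta).$$

By Proposition 2(iv), this is at most $C|z-z'|^2$ when $|z-z'|\ge h^d$. Kolmogorov's criterion shows that the linear interpolation of $\tilde B_n$ on the grid $h^d\mathbb N$ is tight in $\mathcal C([0,M])$. By monotonicity of $\tilde V_n$ and $H_n$, the value $\tilde B_n(z)$ lies between its values at the two neighboring grid points, up to $O(h^{d/2})$. Thus $(\tilde B_n,\xi_n)$ converges weakly to $(B,\xi)$, where $B$ is continuous and $\xi$ is an independent $\mathcal N(0,p_0)$ variable. Since $\mathbb E\ell_n=1$, Proposition 1(ii) yields the convergence of $B_n$ to $B$.

We next invert, as in Vervaat (1972). Fix $\varepsilon\in(0,1)$ and $M>q(\varepsilon)$. With probability tending to 1 we have $V_n(M)<\varepsilon$, so that $Z_n^*(\varepsilon)\le M$. The jumps of $H_n$ on $[0,M]$ are $O(e^{-cN})$. Those of $V_n$ are uniformly $o_{\mathbb P}(h^{d/2})$, because $B$ is continuous. The same bounds hold for $1-H_n(0)$ and $1-V_n(0)$. Consequently $V_n(Z_n^*(s))$ and $H_n(q_n(s))$ both equal $s+o_{\mathbb P}(h^{d/2})$, uniformly on $[\varepsilon,1]$. By Proposition 2(iv),

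$$h^{d/2}B_n(Z_n^*(s))=\int_{q_n(s)}^{Z_n^*(s)}(\psi+o(1))+o_{\mathbb P}(h^{d/2}).$$

The function $\psi$ is continuous and positive, and $q_n\to q$ uniformly on $[\varepsilon,1]$. It follows that $G_n=(B_n/\psi)\circ q+o_{\mathbb P}(1)$ uniformly on this interval. Hence $G_n$ converges weakly to $G$ in $\ell^\infty([\varepsilon,1])$.

It remains to control $[0,\varepsilon]$. By Theorem 1,

$$\int_0^{w_n}G_n^2=\frac{w_n}{h^d\lambda^2}\int_0^1W_n^2\to0\qquad\text{in probability.}$$

Let $z_\varepsilon=q(\varepsilon)/2$. With probability tending to 1, both $Z_n^*(s)$ and $q_n(s)$ lie in $[z_\varepsilon,2\lambda]$ for all $s\in[w_n,\varepsilon]$. The square of their difference is the integral of $2|z-q_n(s)|$ over the values of $z$ between them. By (2), for such $z$ the number $s$ lies between $V_n(z)$ and $H_n(z)$. On this event, Fubini's theorem and (5) give

$$\int_{w_n}^\varepsilon G_n^2\le\frac C{h^d}\int_{z_\varepsilon}^{2\lambda}\left(\int_{H_n(z)}^{V_n(z)}\log\frac s{H_n(z)}\,ds\right)\frac{dz}{1+z}\le\frac C{h^d}\int_{z_\varepsilon}^{2\lambda}\frac{(V_n(z)-H_n(z))^2}{(1+z)H_n(z)}\,dz.$$

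We used here the inequality $v\log v-v+1\le(v-1)^2$ for $v\ge0$. By (7), the last expression has expectation at most

$$C\int_{z_\varepsilon}^\infty\frac{dz}{(1+z)^{d+1}},\tag{13}$$

which tends to 0 with $\varepsilon$. Therefore $\lim_{\varepsilon\to0}\limsup_n\mathbb P(\int_0^\varepsilon G_n^2>a)=0$ for every $a>0$. The truncation argument which ended the proof of Theorem 1 now shows that $G\in L^2$ almost surely and that $G_n$ converges weakly to $G$ in $L^2$. ∎

**Remark 2.** Neither range of $p$ can be enlarged. We have

$$\|G_n\|_p=h^{-d/2}\lambda^{-1}w_n^{1/p}\,\|W_n\|_p.$$

The factor on the right tends to infinity if $2<p\le\infty$, and to 0 if $p\le2$. Since $W$ and $G$ are almost surely nonzero, $\|G_n\|_p\to\infty$ in probability in the first case, and $\|W_n\|_p\to\infty$ in probability in the second.

**Remark 3.** The case $p=2$ differs from what independent observations would suggest. For a normal sample of size $m$, the expected squared $L^2$ distance between the empirical and true quantile functions is of order $(\log\log m)/m$ rather than $1/m$ (Bobkov and Ledoux, 2019). Our bound on $\int G_n^2$ is of the type used by these authors, and in the independent case it leads to the divergent integral $\int dz/(1+z)$. The integral (13) converges because high excursions of the error are narrow.

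Theorem 1 uses a new centering and a change of time as well as sorting. Our last result shows that the first two cannot suffice.

**Theorem 3.** *Assume (K), (R) and (W). Let $\mathcal T$ be a set, and let the surjections $\phi_n:\mathcal T\to S$, the functions $g_n\in\ell^\infty(\mathcal T)$ and the numbers $r_n>0$ be nonrandom. If $r_n(Z_n\circ\phi_n-g_n)$ or $r_n(|Z_n|\circ\phi_n-g_n)$ converges weakly in $\ell^\infty(\mathcal T)$ to a tight Borel measurable limit, then this limit is almost surely equal to a nonrandom function.*

**Proof of Theorem 3.** Suppose that $r_n\lambda\ge c_0>0$ along a subsequence, and fix $\delta>0$. By tightness, the limit law charges some open ball of radius $c_0\delta/2$. By the Portmanteau theorem, with probability bounded away from 0 along the subsequence, every $|Z_n(x)|$, $x\in S$, lies in a nonrandom interval of length $\delta\lambda$ depending on $x$ and $n$.

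Such an interval misses either $[0,1]$ or $(2\delta\lambda,\infty)$. If $\delta$ is small, (BE) and Proposition 2(i) show that $|\tilde Z_n(x)|$ falls in each of these two sets with probability at least $h^{d/2}$. Choose at least $ch^{-d}$ points of $S$ at mutual distances at least $h$. By independence and Proposition 1(ii), the probability in question is at most $C(1-h^{d/2})^{ch^{-d}}$. This tends to 0, a contradiction.

Hence $r_n\lambda\to0$. Since $\sup_S|Z_n|=O_{\mathbb P}(\lambda)$ by Proposition 5, the limit is also that of the nonrandom sequence $-r_ng_n$, and is therefore nonrandom. ∎

## 3 Concluding remarks

Under (K), (R) and (W), the error of the kernel estimator fails to converge weakly because of where its values are located. Once sorted and suitably normalized, it has a nondegenerate limit in $L^p$ for every $1\le p<\infty$ and in the uniform topology. For $p\le2$ the limit is Gaussian and comes from the whole cube. For $p>2$ it comes from the highest peaks, and its law depends only on the dimension. Continuous functionals of the sorted error inherit limit laws. For instance, evaluation at 0 in Theorem 1 gives the Gumbel law of the uniform norm, and integration in Theorem 2 gives the normal law of the $L^1$ norm.

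Theorem 1 also describes how a uniform band fails. The band $\hat f_n\pm(u_n+y/\lambda)/(\sqrt N\omega)$ contains $f_n$ on $S$, outside a set of volume at most $tw_n$, with probability tending to $\mathbb P(U(y)\le t)$. The case $t=0$ is the usual simultaneous coverage.

Our assumptions cover the triangular, Epanechnikov and biweight kernels, as well as Lipschitz compactly supported kernels of higher order. They exclude the naive kernel, for which Proposition 4 does not apply and we expect a different limit in Theorem 1. We have not treated densities which vanish somewhere on $S$, or bandwidths with $nh^d=O(|\log h|)$.
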